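# The Data–Denoising Trade-off for Conditional Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noise draws per data point diffusion training needs in the worst case. Suppose that $n$ clean examples are used to form $N$ denoising samples, and that the denoising loss is minimized over a class of metric entropy $M$. We prove that the statistical error of the generated conditional law, in squared Hellinger distance, is at most of order

$$
M\left(\frac1n+\frac{H\,(d_\star+\log (NK))}{N}\right).
$$

Here $H$ is the length of the log signal-to-noise range, $d_\star$ is an intrinsic dimension no larger than the ambient one, and $K$ is the number of sampling steps. No smoothness, boundedness or hypercontractivity of the scores is assumed. Approximation, optimization and discretization errors enter additively.

In high dimension we prove a lower bound that matches up to constants. It applies to every black-box learner with a prespecified corruption rule, whatever its noise schedule, loss or optimizer. Thus order $d_\star H$ draws per example are necessary and sufficient for the maximum-likelihood rate $M/n$. Training with one draw per example can require order $d_\star H$ times as much data. The previous nearly dimension-free guarantee for general classes used more than $d^3$ noise levels per example and additional regularity assumptions.

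## 1 Introduction

Diffusion models learn a distribution, or a family of distributions indexed by side information, by regressing clean data on corrupted copies (Vincent, 2011; Ho et al., 2020). Training consumes two resources. Clean examples have to be collected. Denoising samples, each formed from an example, a noise level and a Gaussian vector, have to be passed through the network. One example can supply arbitrarily many denoising samples, so a sample-complexity theory should say how many it is useful to draw.

Gaur et al. (2026) treat the number of randomized-time denoising samples as a budget separate from model capacity. They convert excess denoising risk into sampling error through a projection identity and reverse-process stability. We build on this accounting. In their protocol every denoising sample comes from a new example, so the two resources coincide.

At the other extreme, denoising score matching is asymptotically efficient in regular parametric families when time and noise are integrated out exactly (Chewi et al., 2025). For general classes, Gupta et al. (2024) obtain finite-sample bounds polynomial in the dimension $d$. Kumar et al. (2025) remove nearly all of this dependence under regularity assumptions, using a time step below $d^{-3}$. They observe that practical training subsamples these times. These results leave open how many draws are needed, and whether a dimension factor is unavoidable when there are few.

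**Main result and scope.** Let each of $n$ examples be corrupted $B$ times, and put $N=nB$. Suppose the approximation and sampler errors are negligible and $d_\star\gtrsim\log(NK)$. We show that total-variation accuracy $\epsilon$ is attained with, and in the worst case requires,

$$
n\gtrsim\frac{M}{\epsilon^2},
\qquad
N\gtrsim\frac{d_\star HM}{\epsilon^2}.
$$

Beyond its effect on the capacity $M$, dimension therefore determines the number of denoising samples and does not affect the number of clean examples. The target throughout is the forward-smoothed law at a positive stopping time. Table 1 places the result among its closest predecessors.

*Table 1. Guarantees at accuracy $\epsilon$. The estimators and error criteria differ between rows.*

| Reference | Setting | Clean examples | Draws per example | Matching lower bound |
|---|---|---|---|---|
| Gupta et al. (2024) | One network of capacity $M$ per time step | $\widetilde O(d^2M\epsilon^{-5})$ | $\widetilde O(d\epsilon^{-2})$ | No |
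| Kumar et al. (2025) | Lipschitz, time-regular, hypercontractive class | $\widetilde O(M\epsilon^{-2})$ times regularity constants | More than $d^3$ | No |
| Gaur et al. (2026) | Online SGD under a Polyak–Łojasiewicz (PL) condition | $\widetilde O(\epsilon^{-2})$ times optimization constants | $1$ | No |
| **This work** | Any class of capacity $M$ | $O(M\epsilon^{-2})$ | $O(H(d_\star+\log (NK)))$ | Yes |

**Contributions.**

- **An upper bound for every pair $(n,N)$.** Theorem 3.2 covers approximate minimizers of the usual denoising loss. Conditionally on an example, the linear part of the loss is the mean of a stochastic integral whose fluctuations are dimension-free. Dimension enters only through the variation between draws.
- **The same trade-off for online SGD.** Under a localized PL condition, Proposition 3.5 bounds the gradient noise when a mini-batch shares one example. This yields the same dependence on $n$ and $N$ in one pass.
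- **A matching lower bound.** Theorem 3.6 constructs a linear class for which a corruption reveals the useful information in its example with probability only $O(1/(d_\star H))$.

## 2 Preliminaries and Problem Formulation

Let $(X_0,Y)$ be a random pair with $X_0\in\mathbb R^d$ and $m_2:=\mathbb E\|X_0\|^2<\infty$. A constant $Y$ gives the unconditional problem. We write $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}$. The letter $C$ denotes universal constants. All predictors and algorithms are measurable.

**Forward diffusion and conditional denoiser.** The Ornstein–Uhlenbeck marginal is $X_t=e^{-t}X_0+\sqrt{1-e^{-2t}}\,\varepsilon$, where $\varepsilon\sim\mathcal N(0,I_d)$. We index time by the signal-to-noise ratio $\lambda=(e^{2t}-1)^{-1}$. Given $(X_0,Y)$, the vector $\sqrt{\lambda(1+\lambda)}X_t$ has the law of

$$
U_\lambda=\lambda X_0+W_\lambda,
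$$

where $W$ is an independent Brownian motion. The interval $[t_0,T]$ becomes $[\lambda_-,\lambda_+]$. We assume that $H:=\log(\lambda_+/\lambda_-)\ge1$, and note that $H\le2T+\log(1/t_0)$.

The target $p(\cdot\mid y)$ is the conditional law of $U_{\lambda_+}$, which is that of $X_{t_0}$ after rescaling. The true denoiser is

$$
f^\star(u,y,\lambda)=\mathbb E[X_0\mid U_\lambda=u,\ Y=y].
$$

**Randomized-time objective.** A denoising draw takes $\log\lambda$ uniformly from $[\log\lambda_-,\log\lambda_+]$ and then samples $U_\lambda$. For a predictor $f$, evaluated at $(U_\lambda,Y,\lambda)$, set

$$
\xi=\sqrt\lambda\,(X_0-f^\star),\qquad
g_f=\sqrt\lambda\,(f-f^\star),\qquad
\mathcal R(f)=\mathbb E\|g_f\|^2.
$$

The loss $\lambda\|f-X_0\|^2=\|g_f-\xi\|^2$ is the usual noise-prediction loss. Since $\xi$ is conditionally centered,

$$
\mathbb E\|g_f-\xi\|^2=\mathbb E\|\xi\|^2+\mathcal R(f).\tag{1}
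$$

By Tweedie's formula, $H\mathcal R(f)$ is twice the squared score error integrated over $[t_0,T]$.

**Training with shared examples.** Draw $n$ independent examples, and $B$ conditionally independent denoising draws for each. Let $\widehat{\mathbb E}$ be the average over these $N=nB$ samples, and put $\widehat{\mathcal L}(f)=\widehat{\mathbb E}[\lambda\|f-X_0\|^2]$. For a class $\mathcal F$ and a training output $\widehat f\in\mathcal F$, define

$$
\mathcal A=\inf_{f\in\mathcal F}\mathcal R(f),
\qquad
\mathcal E_{\rm opt}=\mathbb E\Big[\widehat{\mathcal L}(\widehat f)-\inf_{f\in\mathcal F}\widehat{\mathcal L}(f)\Big].
$$

**Capacity.** We say that $\mathcal F$ has capacity $M\ge1$ if there are a set $\mathcal F_0$ of at most $e^M$ predictors and a function $b(u,y,\lambda)$ with $\mathbb Eb^2\le N^{-2}$ such that every $f\in\mathcal F$ has some $f'\in\mathcal F_0$ with $\sqrt\lambda\|f-f'\|\le b$ everywhere. A finite class has capacity $\max\{1,\log|\mathcal F|\}$.

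**Generated law.** Fix an integer $K\ge H$. With $d_\star$ as in Assumption 3.1 below, put

$$
h=H/K,\qquad
D=32\big(d_\star+\log(NK)\big),\qquad
\mathcal E_{\rm samp}=\lambda_-m_2+\frac{d_\star H^2}{K}.
$$

The sampler draws $v$ uniformly from $[0,1)$. It uses the grid $\lambda_k=\lambda_-e^{(k+v)h}$ for $0\le k<K$, with $\lambda_K=\lambda_+$ and $\Delta_k=\lambda_{k+1}-\lambda_k$. Starting from $\widehat U_0\sim\mathcal N(0,\lambda_0I_d)$, it iterates

$$
\widehat U_{k+1}=\widehat U_k+\Delta_k\widehat x_k+\sqrt{\Delta_k}\,\zeta_k,
\qquad \zeta_k\sim\mathcal N(0,I_d).\tag{2}
$$

Here $\widehat x_k$ is the projection of $f(\widehat U_k,y,\lambda_k)$ onto the ball with radius $6\sqrt{D/\lambda_k}$ and center $o_k=\lambda_k^{-1}\sum_{l<k}\Delta_l\widehat x_l$. Without the projection, (2) is the DDPM update in these coordinates. The projection guards against rare, very large prediction errors. We write $\widehat p_f(\cdot\mid y)$ for the law of $\widehat U_K$.

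## 3 Main Results

### 3.1 Distributional Assumption

**Assumption 3.1 (Residual dimension).** The number $d_\star\ge1$ satisfies $\mathbb E[\exp(\|\xi\|^2/16)\mid\lambda]\le e^{d_\star}$ for every $\lambda\in[\lambda_-,\lambda_+]$.

This excludes no distribution, because $d_\star=d$ is always valid. One may take $d_\star=q$ if each conditional law lies in a $q$-dimensional affine subspace. One may take $d_\star=3+\log Q$ if each conditional support is covered by $Q$ balls of radius $\lambda_+^{-1/2}$. Lemma E.1 proves these claims.

### 3.2 General Training-to-Sampling Bound

**Theorem 3.2 (Data–denoising upper bound).** Under Assumption 3.1, for every class of capacity $M$ and every training algorithm,

$$
\mathbb E\,\mathrm{Hel}^2\big(p(\cdot\mid Y),\widehat p_{\widehat f}(\cdot\mid Y)\big)
\le C\left[M\Big(\frac1n+\frac{HD}{N}\Big)+H(\mathcal A+\mathcal E_{\rm opt})+\mathcal E_{\rm samp}\right].
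$$

The expectation is over training and an independent condition $Y$.

**Corollary 3.3 (Sufficient budgets).** Suppose $H(\mathcal A+\mathcal E_{\rm opt})+\mathcal E_{\rm samp}\le\epsilon^2$. Then $n\ge M/\epsilon^2$ and $N\ge MHD/\epsilon^2$ give expected total-variation error $O(\epsilon)$.

For ReLU noise predictors with input $(X_t,Y,t)$, depth $\mathsf L$, and $P$ parameters bounded by $\Theta\ge2$, one may take

$$
M=CP\big[\mathsf L\log(P\Theta)+\log(N\Sigma)\big],
\qquad \Sigma=2+\mathbb E\|(X_t,Y,t)\|^2.
$$

### 3.3 Finite-Time Online Optimization

Now let $\mathcal F=\{f_\theta\}$ be differentiable in $\theta$. At each of $n$ steps, draw one new example and $B$ corruptions of it. Update $\theta_{r+1}=\theta_r-\eta_r\widehat G_r$, where $\widehat G_r$ is the gradient of their average loss. Write $\mathcal R(\theta)=\mathcal R(f_\theta)$.

**Assumption 3.4 (Localized PL geometry).** The iterates remain almost surely in a set on which the stochastic gradients are unbiased and

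1. $\mathcal R(\theta')\le\mathcal R(\theta)+\langle\nabla\mathcal R(\theta),\theta'-\theta\rangle+\frac L2\|\theta'-\theta\|^2$;
2. $\|\nabla\mathcal R(\theta)\|^2\ge2\mu(\mathcal R(\theta)-\mathcal A)$;
3. the Jacobian $\Phi_\theta=\sqrt\lambda\,\partial_\theta f_\theta$ satisfies $\|\Phi_\theta\|_F^2\le G$.

This is the optimization assumption of Gaur et al. (2026), with their gradient-variance hypothesis replaced by item 3. Only the next proposition uses it.

**Proposition 3.5 (One-pass SGD with shared examples).** Under Assumptions 3.1 and 3.4, put $\kappa=LG/\mu^2$, $r_0=4+8\kappa$ and $\eta_r=2/(\mu(r+r_0))$. Then

$$
\mathbb E\,\mathrm{Hel}^2\big(p(\cdot\mid Y),\widehat p_{f_{\theta_n}}(\cdot\mid Y)\big)
\le C\left[\kappa\Big(\frac1n+\frac{Hd_\star}{N}\Big)+H\mathcal A+\frac{Hr_0^2\mathcal R(\theta_0)}{n^2}+\mathcal E_{\rm samp}\right].
$$

Here $\kappa$ takes the place of the capacity and may grow with the class.

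### 3.4 Lower Bound for Black-Box Learners

A *black-box learner* is fixed before the class $\{f_\theta:\theta\in\{\pm1\}^M\}$ is chosen. It sees $n$ clean examples $(X_r,Y_r)$ and selects $B$ inputs $(u,\lambda)$ for each. At each input it receives $f_\theta(u,Y_r,\lambda)$ for all $\theta$ simultaneously. Its computation is unrestricted.

The learner is *nonadaptive* if the inputs for example $r$ are functions of that example and an independent random seed. This permits arbitrary time distributions, example-dependent schedules, antithetic or non-Gaussian noise, and forward trajectories. It includes empirical risk minimization. It also includes multi-epoch training with prespecified corruptions, since the responses of every possible iterate are revealed.

The learner is *sequential* if those inputs may also depend on all earlier examples and their responses.

**Theorem 3.6 (Data–denoising lower bound).** Let $1\le M\le n$ and $1\le q\le d$ be integers, and let $\lambda_+\ge16$ and $0<\delta\le2^{-10}$. Suppose that $J=\lfloor q\log_2(\lambda_+)/24\rfloor$ satisfies $2^J\ge n^2/\delta$. Put

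$$
\epsilon^2=\min\left\{\delta,\ \frac M6\max\Big(\frac1n,\ \frac{J}{2N\log_2(1/\delta)}\Big)\right\}.
$$

**(a)** For every nonadaptive learner returning an index $\widehat\theta$, there are unconditional laws $P_\theta$ and predictors $f_\theta$, affine in $\theta$, with the following properties. Each $P_\theta$ lies in a $q$-dimensional subspace and has $m_2\le30q$. Under $P_\theta$ one has $H\mathcal R(f_\theta)\le552\,\delta\epsilon^2$. The stopped laws $p_\theta$ satisfy

$$
\max_\theta\ \mathbb E_\theta\,\mathrm{TV}(p_\theta,p_{\widehat\theta})\ge\epsilon/20.
$$

**(b)** Consider any sequential learner followed by any generator $\widehat p(\cdot\mid y)$. The generator may use the whole training record and unlimited access to the class at the test condition $y$. There are conditional laws and predictors with the same support, moment and accuracy properties such that

$$
\max_\theta\ \mathbb E_\theta\,\mathrm{TV}\big(p_\theta(\cdot\mid Y),\widehat p(\cdot\mid Y)\big)\ge\epsilon/40.
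$$

The approximation error in this construction is an $O(\delta)$ fraction of $\epsilon^2$. Provided the rate is below $\delta$, decreasing $\delta$ costs only the factor $\log(1/\delta)$.

### 3.5 The Sharp Rate

**Corollary 3.7 (Matching bounds).** For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $1\le M\le n$, and suppose

$$
d\ge q\ge C_\eta\log(2NK),\qquad
\lambda_+=1/\lambda_-\ge C_\eta qn,\qquad
K\ge C_\eta qH^2n.
$$

Put $\varrho=\min\{1,M(1/n+qH/N)\}$. Consider all instances with $d_\star=q$, $m_2\le30q$, $|\mathcal F|\le2^M$ and $H\mathcal A\le\eta\varrho$. The minimax expected total-variation error of nonadaptive learners that select a member of $\mathcal F$ and run (2) lies between $\sqrt\varrho/C_\eta$ and $C\sqrt\varrho$. Empirical risk minimization attains the upper bound.

For $B\lesssim qH$, the worst-case error is determined up to constants by $N$, so another corruption of an old example is as valuable as a new example. For $B\gtrsim qH$, it is determined by $n$.

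## 4 Conclusion

In high dimension, diffusion training over a general class has worst-case squared error of order $M(1/n+d_\star H/N)$. The ordinary denoising loss attains this rate, and no prespecified corruption rule improves it.

Structured classes may need fewer draws. The lower bound allows a small approximation error, and it does not cover learners that choose later corruptions of an example using earlier responses on that same example. Theorem 3.2 leaves the optimization error explicit and does not assert that a neural network can be optimized efficiently.

## Appendix A. Related Work

Oko et al. (2023), Birrell (2025) and Chakraborty et al. (2026) give guarantees for Monte Carlo versions of the denoising objective. An entropy-based oracle inequality for the empirical denoising minimizer appears in arXiv:2612.10145. George et al. (2025) track the number of draws per example in a random-feature model. Wang (2026) separates clean points from noisy views for a hidden non-Gaussian direction at a fixed diffusion time. Our question is the worst-case trade-off over general classes.

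The closest upper bound is that of Kumar et al. (2025), who exploit martingale cancellation across noise levels. They bound the $L^2$ score error, whereas we bound a truncated pathwise error that suffices for generation. Truncating the error and stopping the sampler follow ideas of Gupta et al. (2024). Our exponential inequality combines the variational interpretation of the loss (Ho et al., 2020; Kingma et al., 2021) with a standard method for analyzing maximum likelihood (Zhang, 2006). The discretization calculation follows Reeves and Pfister (2025). Entropy-based dimensions for sampling appear in Li and Yan (2024) and Aghapour and Bayraktar (2026).

Xun and Price (2026) and Chen and Wang (2026) use random codes with narrow informative noise windows to prove lower bounds for sampling. We borrow that device. A training algorithm is given codewords as data, so we instead hide how the parameter affects their probabilities.

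## Appendix B. Proofs of Intermediate Lemmas

### B.1 Conditioning on a Clean Example

We use the innovation theorem (Liptser and Shiryaev, 2001, Chapter 7). If $\mathbb E\|X_0\|<\infty$, then

$$
\widetilde W_\lambda=U_\lambda-\int_0^\lambda\mathbb E[X_0\mid Y,(U_{s'})_{s'\le s}]\,ds
$$

is a Brownian motion in the filtration generated by $Y$ and $U$. The integrand is $f^\star(U_s,Y,s)$, because $U_s$ is sufficient for $X_0$ given the path up to $s$.

For a bounded vector field $\phi(u,y,\lambda)$, evaluated along the path, put

$$
S_\phi=\int_{\lambda_-}^{\lambda_+}\lambda^{-1/2}\langle\phi,d\widetilde W_\lambda\rangle,
\qquad
V_\phi=\int_{\lambda_-}^{\lambda_+}\|\phi\|^2\frac{d\lambda}\lambda.
$$

Then $\mathbb ES_\phi^2=\mathbb EV_\phi$, and $\mathbb E\exp(aS_\phi-a^2V_\phi/2)\le1$ for every real $a$.

**Lemma B.1.** Write $\mathbb E_0=\mathbb E[\,\cdot\mid X_0,Y]$. For one denoising draw,

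$$
H\,\mathbb E_0\langle\phi,\xi\rangle=\mathbb E_0S_\phi,
\qquad
H\,\mathbb E_0\|\phi\|^2=\mathbb E_0V_\phi.
$$

*Proof.* Since $d\widetilde W=dW+\lambda^{-1/2}\xi\,d\lambda$,

$$
S_\phi=\int\lambda^{-1/2}\langle\phi,dW\rangle+\int\langle\phi,\xi\rangle\frac{d\lambda}\lambda.
$$

Given $(X_0,Y)$, the process $W$ is still a Brownian motion, so the first integral has conditional mean zero. Both identities follow because the draw $\lambda$ has density $1/(H\lambda)$. ∎

### B.2 An Exponential Inequality for One Example

Let $\bar g_f$ be the projection of $g_f$ onto the centered ball of radius $\sqrt D$. Define

$$
\bar\xi=\xi\mathbf 1\{\|\xi\|^2\le D\},\qquad
\rho=\|\xi\|^2\mathbf 1\{\|\xi\|^2>D\},\qquad
\mathcal D(f)=\mathbb E\min\{1,V_{\bar g_f}\}.
$$

Note that $\mathcal D(f)\le H\mathcal R(f)$. For $z>D$ we have $z\le32e^{z/16-D/32}$, so Assumption 3.1 gives $\mathbb E\rho\le32/N$.

Half the excess loss, and its truncation, are

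$$
\ell_f=\tfrac12\|g_f\|^2-\langle g_f,\xi\rangle,
\qquad
\bar\ell_f=\tfrac12\|\bar g_f\|^2-\langle\bar g_f,\bar\xi\rangle.
$$

They satisfy

$$
\tfrac12\|\bar g_f\|^2-\langle\bar g_f,\xi\rangle-\rho\ \le\ \bar\ell_f\ \le\ \ell_f+\rho,
\qquad
|\bar\ell_f|\le\tfrac32\sqrt D\,\|\bar g_f\|.\tag{3}
$$

The first and last inequalities follow from Cauchy–Schwarz. For the middle one, suppose first that $\|\xi\|^2\le D$. Then $g\mapsto\frac12\|g\|^2-\langle g,\xi\rangle$ increases along rays outside the ball, so $\bar\ell_f\le\ell_f$. Otherwise $\bar\ell_f\le\rho/2$ and $\ell_f\ge-\rho/2$.

**Lemma B.2.** Let $\beta=\min\{1/4,\,B/(18HD)\}$. If $\bar\ell_{f,1},\dots,\bar\ell_{f,B}$ come from the draws of one example, then

$$
\mathbb E\exp\Big(-\frac{\beta H}{B}\sum_{j=1}^B\bar\ell_{f,j}-\beta H\,\mathbb E_0\rho\Big)
\le e^{-\beta\mathcal D(f)/16}.
$$

*Proof.* **Step 1: Variation between draws.** Put $a=\beta H/B\le1/(18D)$. By (3), $|a\bar\ell_f|\le1$ and $a^2\bar\ell_f^2\le a\|\bar g_f\|^2/8$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

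$$
\mathbb E_0e^{-a\bar\ell_f}
\le\exp\Big(a\,\mathbb E_0\big[\langle\bar g_f,\xi\rangle-\tfrac38\|\bar g_f\|^2+\rho\big]\Big).
$$

Write $S=S_{\bar g_f}$ and $V=V_{\bar g_f}$. By conditional independence and Lemma B.1, the expectation in the statement is at most

$$
\mathbb E\exp\big(\beta\,\mathbb E_0[S-\tfrac38V]\big)\le\mathbb E\exp\big(\beta S-\tfrac38\beta V\big),
$$

where the inequality is Jensen's.

**Step 2: Variation between examples.** By Cauchy–Schwarz and $\beta\le1/4$, the last expression is at most

$$
\big(\mathbb Ee^{2\beta S-2\beta^2V}\big)^{1/2}\big(\mathbb Ee^{-\beta V/4}\big)^{1/2}
\le\big(1-\beta\mathcal D(f)/8\big)^{1/2}
\le e^{-\beta\mathcal D(f)/16}.\qquad∎
$$

### B.3 Reverse-Process Stability

**Lemma B.3.** For every predictor $f$,

$$
\mathbb E_Y\mathrm{Hel}^2\big(p(\cdot\mid Y),\widehat p_f(\cdot\mid Y)\big)\le C\big(\mathcal D(f)+\mathcal E_{\rm samp}\big).
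$$

*Proof.* Fix the shift $v$. Let $\mathbb P$ be the joint law of $Y$ and $(U_{\lambda_k})_{k\le K}$, and let $\mathbb Q$ be the corresponding law for (2). Regard $\widehat x_k$ and $x_k^\star=f^\star(U_{\lambda_k},Y,\lambda_k)$ as functions on this path space. Let $\mathbb Q^\star$ be the sampler law with $x_k^\star$ in place of $\widehat x_k$.

**Step 1: Initialization and discretization.** Put $\mathsf m(\lambda)=\mathbb E\|X_0-f^\star(U_\lambda,Y,\lambda)\|^2$. This function is nonincreasing, and $\lambda\mathsf m(\lambda)\le16d_\star$ by Jensen's inequality. The I-MMSE formula (Guo et al., 2005) states that $I(X_0;U_\lambda\mid Y)=\frac12\int_0^\lambda\mathsf m$.

Given $X_0$, the expected relative entropy of the $k$th true transition from that of $\mathbb Q^\star$ is $\Delta_k\mathsf m(\lambda_k)/2$. Averaging the transition over $X_0$ subtracts the increment of mutual information. By convexity, the initial laws contribute at most $\lambda_0m_2/2$. Hence

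$$
\mathrm{KL}(\mathbb P\|\mathbb Q^\star)
\le\frac{\lambda_0m_2}2+\frac12\sum_{k<K}\int_{\lambda_k}^{\lambda_{k+1}}\big(\mathsf m(\lambda_k)-\mathsf m(\lambda)\big)\,d\lambda.
$$

Since $h\le1$, we have $\Delta_k\le2h\lambda_k$ and $\Delta_{k-1}\le h\lambda_k$. Summation by parts bounds the second term by

$$
h\sum_{k<K}\lambda_k\big(\mathsf m(\lambda_k)-\mathsf m(\lambda_{k+1})\big)\le16d_\star h(1+H).
$$

Thus $\mathrm{KL}(\mathbb P\|\mathbb Q^\star)\le C\mathcal E_{\rm samp}$.

**Step 2: Stop before a large error.** Put $e_k=\Delta_k\|\widehat x_k-x_k^\star\|^2$. Let $k^*$ be the first $k$ with $\sum_{l\le k}e_l>1$, and let $E$ be the event that there is no such $k$. Let $\mathbb Q'$ use $\widehat x_k$ for $k<k^*$ and $x_k^\star$ from then on.

Under $\mathbb P$, the next increment has conditional mean $\Delta_kx_k^\star$. Expanding the Gaussian densities gives

$$
\mathrm{KL}(\mathbb P\|\mathbb Q')=\mathrm{KL}(\mathbb P\|\mathbb Q^\star)+\tfrac12\,\mathbb E_{\mathbb P}\sum_{k<k^*}e_k.
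$$

The densities of $\mathbb Q$ and $\mathbb Q'$ agree on $E$, and $\mathbb Q'(E^c)\le2\mathbb P(E^c)+2\,\mathrm{Hel}^2(\mathbb P,\mathbb Q')$. Therefore

$$
\mathrm{Hel}^2(\mathbb P,\mathbb Q)\le3\,\mathrm{Hel}^2(\mathbb P,\mathbb Q')+3\,\mathbb P(E^c)
\le C\Big(\mathcal E_{\rm samp}+\mathbb E_{\mathbb P}\min\Big\{1,\sum_ke_k\Big\}\Big).\tag{4}
$$

**Step 3: Use the projection.** Consider the event that $\lambda_0\|X_0\|^2\le1$ and $\lambda_k\|X_0-x_k^\star\|^2\le D$ for all $k<K$. By Markov's inequality, its complement has probability at most $\lambda_0m_2+Ke^{d_\star-D/16}\le C\mathcal E_{\rm samp}$.

On this event, for $k\le k^*$, write

$$
\lambda_k(o_k-X_0)=\sum_{l<k}\Delta_l(\widehat x_l-x_l^\star)+\sum_{l<k}\Delta_l(x_l^\star-X_0)-\lambda_0X_0.
$$

The first term has norm at most $\sqrt{\lambda_k}$ by Cauchy–Schwarz. The second has norm at most $3\sqrt{D\lambda_k}$, because $\Delta_l/\sqrt{\lambda_l}\le3(\sqrt{\lambda_{l+1}}-\sqrt{\lambda_l})$. The third has norm at most $\sqrt{\lambda_k}$.

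It follows that $\|o_k-x_k^\star\|\le6\sqrt{D/\lambda_k}$, so $x_k^\star$ lies in the projection ball. The projected error is then bounded both by the original error and by the diameter of the ball. Hence $e_k\le288h\|\bar g_f(U_{\lambda_k},Y,\lambda_k)\|^2$ for $k\le k^*$, and

$$
\min\Big\{1,\sum_ke_k\Big\}\le288\min\Big\{1,\ h\sum_{k<K}\|\bar g_f(U_{\lambda_k},Y,\lambda_k)\|^2\Big\}.
$$

**Step 4: Average the shift.** The average over $v$ of $h\sum_{k<K}\|\bar g_f(U_{\lambda_k},Y,\lambda_k)\|^2$ is $V_{\bar g_f}$. Concavity of $\min\{1,\cdot\}$ bounds the average of (4) by $C(\mathcal E_{\rm samp}+\mathcal D(f))$. Data processing and convexity of $\mathrm{Hel}^2$ finish the proof. ∎

## Appendix C. Obtaining the Upper Bounds

### C.1 Proof of Theorem 3.2

**Step 1: Control the finite cover.** Let $\bar\rho$ be the average of $\mathbb E_0\rho$ over the $n$ examples. Put

$$
Z_f=n\beta\big(\mathcal D(f)/16-H\,\widehat{\mathbb E}\bar\ell_f-H\bar\rho\big).
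$$

Lemma B.2 and independence of the examples give $\mathbb Ee^{Z_f}\le1$. Hence $\mathbb E\max_{f\in\mathcal F_0}Z_f\le\log|\mathcal F_0|\le M$.

**Step 2: Separate approximation and optimization.** Let $f'\in\mathcal F_0$ cover $\widehat f$. Projection is $1$-Lipschitz, so

$$
|\bar\ell_{f'}-\bar\ell_{\widehat f}|\le2\sqrt D\,b,
\qquad
\mathcal D(\widehat f)\le2\mathcal D(f')+2H/N^2.
$$

Moreover, $2\widehat{\mathbb E}\ell_{\widehat f}=\widehat{\mathcal L}(\widehat f)-\widehat{\mathcal L}(f^\star)$. By (1), its expectation is at most $\mathcal A+\mathcal E_{\rm opt}$. Inequality (3) now gives

$$
\mathbb E\big[\widehat{\mathbb E}\bar\ell_{f'}+\bar\rho\big]
\le\frac{\mathcal A+\mathcal E_{\rm opt}}2+\frac{64+2\sqrt D}{N}.
$$

**Step 3: Combine the terms.** Since $1/(n\beta)\le4/n+18HD/N$,

$$
\mathbb E\,\mathcal D(\widehat f)\le C\Big[M\Big(\frac1n+\frac{HD}N\Big)+H(\mathcal A+\mathcal E_{\rm opt})\Big].
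$$

Apply Lemma B.3 conditionally on training. ∎

### C.2 Proof of Corollary 3.3

The first claim follows from $\mathrm{TV}\le\mathrm{Hel}$ and Jensen's inequality.

A noise predictor $\psi_\theta$ defines the denoiser $f_\theta=(u-\sqrt\lambda\,\psi_\theta)/\lambda$. Each weight matrix has operator norm at most $\sqrt P\,\Theta$. Changing one layer at a time gives, at input $z$,

$$
\sqrt\lambda\,\|f_\theta-f_{\theta'}\|=\|\psi_\theta(z)-\psi_{\theta'}(z)\|
\le(2P\Theta)^{2\mathsf L}(1+\|z\|)\,\|\theta-\theta'\|_\infty.
$$

A parameter grid of mesh $[(2P\Theta)^{2\mathsf L}N\sqrt{2\Sigma}]^{-1}$ is therefore a cover with $b=(1+\|z\|)/(N\sqrt{2\Sigma})$. Its log-cardinality has the stated order. ∎

### C.3 Proof of Proposition 3.5

Condition on $\theta_r$ and write $\Phi=\Phi_{\theta_r}$. Then $\widehat G_r=\frac2B\sum_j\Phi_j^\top(g_j-\xi_j)$. Apply Lemma B.1 to each column of $\Phi$, followed by Jensen's inequality and the Itô isometry. This gives

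$$
\mathbb E\big\|\mathbb E_0[\Phi^\top\xi]\big\|^2\le H^{-1}\mathbb E\|\Phi\|_F^2\le G/H.
$$

Also $\mathbb E\|\Phi^\top\xi\|^2\le16Gd_\star$. By conditional independence of the draws,

$$
\mathbb E\big[\|\widehat G_r\|^2\mid\theta_r\big]\le8G\big(\mathcal R(\theta_r)+1/H+16d_\star/B\big).
$$

We finish with the PL recursion used by Gaur et al. (2026). Put $e_r=\mathbb E\mathcal R(\theta_r)-\mathcal A$, $\nu=\mathcal A+1/H+16d_\star/B$ and $s=r+r_0$. Since $4LG\eta_r\le\mu$, Assumption 3.4 yields

$$
e_{r+1}\le(1-2\mu\eta_r+4LG\eta_r^2)e_r+4LG\eta_r^2\nu\le(1-2/s)e_r+16\kappa\nu/s^2.
$$

Thus $s(s-1)e_{r+1}\le(s-1)(s-2)e_r+16\kappa\nu$. Telescoping gives

$$
e_n\le\frac{r_0^2e_0}{n^2}+\frac{16\kappa\nu}{n+r_0-1}
\le\frac{r_0^2e_0}{n^2}+2\mathcal A+16\kappa\Big(\frac1{Hn}+\frac{16d_\star}N\Big).
$$

Lemma B.3 and $\mathcal D\le H\mathcal R$ complete the proof. ∎

## Appendix D. Obtaining the Lower Bounds

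### D.1 The Random Instance

The hypotheses of Theorem 3.6 imply $J\ge10$, $M2^{-J}\le\delta$ and $\epsilon\le1/2$. Let $\gamma$ be the standard Gaussian law on a fixed $q$-dimensional subspace.

For each group $a\in\{1,\dots,M\}$ and level $j\in\{J+1,\dots,2J\}$, create $2^j$ pairs of codewords. A codeword has an index $c=(i,\sigma)$, where $i$ is its pair and $\sigma\in\{\pm1\}$ is its side. At level $j$ its weight is $w_c=2^{-j}/(4MJ)$. Each group has total weight $1/(2M)$, and the largest weight is $w_{\max}=2^{-J}/(8MJ)$.

Draw independent locations $x_c\sim\gamma$ and independent uniform signs $s_i$. Write $a(i)$ for the group of pair $i$, and put $\tau_c=\sigma s_i\theta_{a(i)}$. Define

$$
P_\circ=\tfrac12\gamma+\sum_cw_c\,\delta_{x_c},
\qquad
P_\theta=\tfrac12\gamma+\sum_cw_c(1+\epsilon\tau_c)\,\delta_{x_c},
$$

where $\delta_x$ is a point mass. The perturbations cancel within each pair, so these are probability measures.

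Let $f_\circ$ be the denoiser of $P_\circ$, and let $\pi_c(u,\lambda)$ be the posterior probability of component $c$ under $P_\circ$. Then $\nabla_u\pi_c=\pi_c(x_c-f_\circ)$. Call $c$ *active* at $(u,\lambda)$ if $\delta\le\pi_c\le1-\delta$. The class is

$$
f_\theta=f_\circ+\epsilon\sum_{c\text{ active}}\tau_c\nabla\pi_c.\tag{5}
$$

Let $\Lambda(x;u,\lambda)$ be the density of $U_\lambda$ given $X_0=x$, divided by its density under $X_0\sim\gamma$. For every input, $\int\Lambda(x;u,\lambda)\,\gamma(dx)=1$. We have

$$
\pi_c=\frac{A}{A+A'},\qquad
A=w_c\Lambda(x_c;u,\lambda),\qquad
A'=\frac12+\sum_{c'\ne c}w_{c'}\Lambda(x_{c'};u,\lambda).\tag{6}
$$

If $(x_c,u,\lambda)$ is independent of the other locations, then $\mathbb E[A'\mid x_c,u,\lambda]\le1$.

### D.2 Accuracy and Separation

**Lemma D.1 (Accuracy).** There is a nonnegative function $\Omega$ of the instance with $\mathbb E\Omega\le9\delta$ such that, for every $\theta$, under $P_\theta$,

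$$
H\mathcal R(f_\theta)\le3\epsilon^2\Omega+12\epsilon^4.
$$

*Proof.* In this proof, norms and inner products of fields are those of the Hilbert space with

$$
\|\phi\|_\circ^2=\int_{\lambda_-}^{\lambda_+}\mathbb E_\circ\|\phi(U_\lambda,\lambda)\|^2\,d\lambda.
$$

Put $v_c=\mathbf 1\{c\text{ inactive}\}\nabla\pi_c$.

**Step 1: One codeword.** Under $P_\circ$, the process $\pi_c(U_\lambda,\lambda)$ is a martingale in $[0,1]$. Its mean is $w_c$ and its quadratic variation is $\int\|\nabla\pi_c\|^2d\lambda$.

Define $F$ by $F(0)=F'(0)=0$ and $F''=2\cdot\mathbf 1_{[0,\delta)\cup(1-\delta,1]}$. Convexity gives $0\le F(z)\le zF(1)=2\delta z$. Itô's formula, which applies to functions with Lipschitz derivative, yields

$$
\|v_c\|_\circ^2\le\mathbb E_\circ F\big(\pi_c(U_{\lambda_+},\lambda_+)\big)\le2\delta w_c.
$$

**Step 2: All parameters simultaneously.** Put

$$
\Gamma_a=\sum_{i:\,a(i)=a}s_i(v_{i,+}-v_{i,-}),
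\qquad
\Omega=\sum_{a,a'}|\langle\Gamma_a,\Gamma_{a'}\rangle_\circ|.
$$

Then $\|\sum_c\tau_cv_c\|_\circ^2\le\Omega$ for every $\theta$. Averaging over the signs bounds the diagonal part of $\Omega$ by $2\sum_c\|v_c\|_\circ^2\le2\delta$. It also gives

$$
\mathbb E_s\sum_{a\ne a'}\langle\Gamma_a,\Gamma_{a'}\rangle_\circ^2
\le4\sum_{c,c'}\langle v_c,v_{c'}\rangle_\circ^2
\le8\delta w_{\max}\sum_{c,c'}|\langle v_c,v_{c'}\rangle_\circ|.
$$

Pointwise, $\sum_c\|\nabla\pi_c\|\le\mathbb E_\circ[\|X_0-f_\circ\|\mid U_\lambda]$. The last sum is therefore at most $\int\mathbb E_\circ\|X_0-f_\circ\|^2d\lambda$.

After averaging over locations, $X_0$ has law $\gamma$. Comparison with the linear denoiser of $\gamma$, whose error is $q/(1+\lambda)$, bounds the mean of this integral by $q\log(1+\lambda_+)\le48J$. By Cauchy–Schwarz, the off-diagonal part of $\Omega$ has mean at most

$$
M(384\,\delta w_{\max}J)^{1/2}=(48\,\delta M2^{-J})^{1/2}\le7\delta.
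$$

**Step 3: The true denoiser.** Put $\Psi=\sum_c\tau_c\pi_c$. The density ratio of $U_\lambda$ under $P_\theta$ and $P_\circ$ is $1+\epsilon\Psi\in[\frac12,\frac32]$. By Tweedie's formula, the denoiser of $P_\theta$ is $f_\theta^\star=f_\circ+\epsilon\nabla\Psi/(1+\epsilon\Psi)$. Thus

$$
f_\theta^\star-f_\theta=\epsilon\sum_c\tau_cv_c-\frac{\epsilon^2\Psi\nabla\Psi}{1+\epsilon\Psi}.
$$

Under $P_\circ$, the process $\Psi$ is a martingale bounded by one, so $\|\nabla\Psi\|_\circ^2\le1$. Changing measure gives $H\mathcal R(f_\theta)\le\frac32(2\epsilon^2\Omega+8\epsilon^4)$. ∎

**Lemma D.2 (Separation).** There is a function $\varphi$ of the locations with $\mathbb E\varphi\le2^{-J}$ such that, for all $\theta,\theta'$,

$$
\epsilon\Big(\frac{\mathrm{Ham}(\theta,\theta')}{2M}-2\varphi\Big)\le\mathrm{TV}(p_\theta,p_{\theta'})\le\frac\epsilon2,
$$

where $\mathrm{Ham}$ is Hamming distance.

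*Proof.* The upper bound already holds before smoothing. For the lower bound, work at $\lambda=\lambda_+$ and put $\varphi=\sum_c\mathbb E_\circ[\pi_c(1-\pi_c)]$.

Let $\mathcal C$ contain the codewords in groups where $\theta$ and $\theta'$ differ. Then $\mathrm{TV}(p_\theta,p_{\theta'})=\epsilon\,\mathbb E_\circ|\sum_{c\in\mathcal C}\tau_c\pi_c|$. Pointwise,

$$
\Big|\sum_{c\in\mathcal C}\tau_c\pi_c\Big|\ge\sum_{c\in\mathcal C}\pi_c(2\pi_c-1).
$$

Indeed, the right side is nonpositive unless some $c\in\mathcal C$ has $\pi_c>1/2$. In that case $2\pi_c-1$ lies between the two sides. Taking expectations gives the claimed inequality.

It remains to bound $\mathbb E\varphi$. By (6), $1-\pi_c\le\sqrt{A'/A}$. Given that $U_\lambda$ comes from component $c$, and averaging over locations,

$$
\mathbb E(1-\pi_c)\le w_c^{-1/2}\,\mathbb E\,\Lambda(x_c;U_\lambda,\lambda)^{-1/2}
\le w_c^{-1/2}\Big(\frac{2\sqrt{1+\lambda}}{2+\lambda}\Big)^{q/2}.
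$$

The last factor bounds the affinity of two $q$-dimensional isotropic Gaussians with variance ratio $1+\lambda$. For $\lambda\ge16$ it is at most $\lambda^{-q/8}\le2^{-3J}$. Also $w_c^{-1}\le4MJ2^{2J}\le2^{4J+2}$. Multiplying by $w_c$ and summing gives $\mathbb E\varphi\le2^{-J}$. ∎

### D.3 Proof of Theorem 3.6

We first prove (a). Draw the instance as above, and draw $\theta$ uniformly.

**Step 1: Isolate the informative signs.** An example comes from $\gamma$ with probability $1/2$. Otherwise it selects a pair $I_r$, with probabilities that do not depend on $\theta$ or the signs, and then a side $\sigma_r$. The probability that two examples select the same pair is at most $n^2w_{\max}\le1/100$.

Suppose there is no such collision, and put $z_r=\sigma_rs_{I_r}$. Given the selected pairs, the couples $(\sigma_r,z_r)$ are independent, with probabilities $\frac14(1+\epsilon z_r\theta_{a(I_r)})$. In particular, $\sigma_r$ is uniform and independent of $z_r$. Outside the collision event, the experiment therefore agrees with the following surrogate.

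1. Generate the locations, $n$ examples from $P_\circ$ with their component labels, the learner's seed and inputs, and provisional uniform signs for all pairs. Call this collection $\Xi$. Its law does not depend on $\theta$.
2. For each codeword example, draw an independent sign $z_r$ with mean $\epsilon\theta_{a(I_r)}$. If there is no collision, overwrite $s_{I_r}$ by $\sigma_rz_r$.

Call example $r$ *exposed* if there is no collision and a codeword of pair $I_r$ is active at one of the $N$ inputs. Exposure is determined by $\Xi$. By (5), everything the learner observes is a function of $\Xi$ and the signs $z_r$ of the exposed examples.

**Step 2: Count exposed examples.** Fix one input of an example with codeword label $c$. The law of $(x_c,u,\lambda)$ does not depend on $c$, and this triple is independent of the other locations.

By (6), activity of $c$ requires both $A\ge\delta/2$ and $A'\ge\delta A$. Markov's inequality bounds its conditional probability by

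$$
\mathbf 1\{A\ge\delta/2\}\min\{1,1/(\delta A)\}.
$$

With $(x_c,u,\lambda)$ fixed, $A$ halves from one level to the next. At most $2\log_2(1/\delta)+2$ levels have $A\in[\delta/2,1/\delta]$. Levels with larger $A$ contribute at most $2$ in total. Each level has probability $1/(2J)$. An input therefore activates its own codeword with probability at most $(\log_2(1/\delta)+2)/J$.

Now consider any other codeword $c'$ in a selected pair. Given the labels, $x_{c'}$ is independent of this input, and $\pi_{c'}\le2w_{c'}\Lambda(x_{c'};u,\lambda)$. It is active with probability at most $2w_{\max}/\delta$. There are at most $2n$ such codewords per input, so their total contribution is at most $4nNw_{\max}/\delta\le N/J$.

The expected number of exposed examples is thus at most

$$
n_{\rm eff}:=\min\{n,\ 2N\log_2(1/\delta)/J\}.\tag{7}
$$

**Step 3: Test each coordinate.** Let $\mathbb T_\theta$ be the law of $\Xi$ together with the exposed signs. Let $\theta^a$ be $\theta$ with coordinate $a$ reversed. An exposed sign in group $a$ contributes relative entropy $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. Hence

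$$
\sum_{a=1}^M\mathrm{KL}(\mathbb T_\theta\|\mathbb T_{\theta^a})\le3\epsilon^2n_{\rm eff}\le M/2.\tag{8}
$$

We use Assouad's inequality in its averaged form (see Tsybakov, 2009, Chapter 2), which follows by testing each coordinate separately:

$$
\frac{\mathbb E\,\mathrm{Ham}(\widehat\theta,\theta)}M\ge\frac12\Big(1-\frac1{M2^M}\sum_{\theta,a}\mathrm{TV}(\mathbb T_\theta,\mathbb T_{\theta^a})\Big).
$$

By (8), Pinsker's inequality and Jensen's inequality, the right side is at least $1/4$. In the original experiment, the expected Hamming fraction is therefore at least $0.24$. Lemma D.2 gives $\mathbb E\,\mathrm{TV}(p_\theta,p_{\widehat\theta})\ge\epsilon/10$.

**Step 4: Fix the instance.** By Markov's inequality, with probability at least $9/10$ the instance satisfies $\Omega\le180\delta$ and $\mathbb E_\circ\|X_0\|^2\le20q$. The loss never exceeds $\epsilon/2$, so the remaining instances contribute at most $\epsilon/20$.

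Some instance satisfying both inequalities therefore has average risk at least $\epsilon/20$. On it, every $P_\theta$ has $m_2\le30q$. Lemma D.1 and $\epsilon^2\le\delta$ give $H\mathcal R(f_\theta)\le552\,\delta\epsilon^2$. This proves (a).

**Step 5: Sequential learners and arbitrary generators.** Let $Y$ be uniform on $100(n+1)^2$ points. Use an independent copy of the locations and signs for each value of $Y$, with a common $\theta$. With probability at least $0.99$, the training conditions and the test condition are all distinct. Condition on such values.

Round $r$ now uses a fresh copy of the instance. Given the past, apply Steps 1 and 2 to this copy, with one example and $B$ inputs. The round is determined by a collection $\Xi_r$, whose conditional law does not depend on $\theta$, and by $z_r$ if the example is exposed. The conditional probability of exposure is at most $n_{\rm eff}/n$. The chain rule for relative entropy therefore gives (8) again.

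Reveal the entire test copy, which is independent of $\theta$ and of training. Let $\widehat\theta$ minimize $\mathrm{TV}(p_{\theta'}(\cdot\mid Y),\widehat p(\cdot\mid Y))$ over $\theta'$. Steps 3 and 4 apply to this estimator, with $\Omega$ and the second moment averaged over $Y$. By the triangle inequality, the error of $\widehat p$ is at least half that of $p_{\widehat\theta}$. This proves (b). ∎

### D.4 Proof of Corollary 3.7

The hypotheses give $D\le Cq$ and $\mathcal E_{\rm samp}\le31/(C_\eta n)$. The upper bound follows from Theorem 3.2.

For the lower bound, fix a small constant $\delta\le\min\{2^{-10},\eta/552\}$. For large $C_\eta$, we have $J\asymp qH$, $J\le qH$ and $2^J\ge n^2/\delta$. Theorem 3.6(a) then applies with $c_\delta\varrho\le\epsilon^2\le\varrho$ for a constant $c_\delta>0$, and with $\epsilon^2\ge\delta/n$. By Lemma E.1, its instances belong to the stated family.

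Apply Lemma B.3 under each $P_{\theta'}$. For every $\theta'$,

$$
\mathrm{TV}^2(p_{\theta'},\widehat p_{f_{\theta'}})\le C\big(552\,\delta\epsilon^2+31/(C_\eta n)\big)\le(\epsilon/40)^2,
$$

after choosing first $\delta$ small and then $C_\eta$ large. The triangle inequality leaves worst-case expected error at least $\epsilon/40$. ∎

## Appendix E. Supplementary Lemma

**Lemma E.1 (Bounds on the residual dimension).** If each conditional law of $X_0$ lies in an affine subspace of dimension $q\ge1$, then Assumption 3.1 holds with $d_\star=q$. If each conditional support is covered by $Q$ balls of radius $\lambda_+^{-1/2}$, it holds with $d_\star=3+\log Q$.

*Proof.* Fix $y$ and $\lambda$. In the first case, let $\varepsilon'$ be the projection of $W_\lambda/\sqrt\lambda$ onto the direction space of the subspace. Then $\xi=\mathbb E[\varepsilon'\mid U_\lambda]-\varepsilon'$. By convexity,

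$$
\mathbb Ee^{\|\xi\|^2/16}\le\mathbb Ee^{\|\varepsilon'\|^2/4}=2^{q/2}.
$$

In the second case, partition the support into cells contained in the balls, with centers $z_i$ and masses $\omega_i$. Let $X'$ be a conditionally independent copy of $X_0$ given $U_\lambda$. Let $p_i$ be the subdensity of $U_\lambda$ on the event that $X_0$ lies in cell $i$, and put $s=\sqrt\lambda\,\|z_i-z_j\|$. The probability that $X_0$ and $X'$ lie in cells $i$ and $j$ is

$$
\int\frac{p_ip_j}{\sum_lp_l}\le\int\min\{p_i,p_j\}\le(\omega_i+\omega_j)\,e^{-(s-2)_+^2/8}.
$$

The last inequality is trivial for $s\le2$. For $s>2$, split the integral at the hyperplane bisecting $\lambda z_i$ and $\lambda z_j$, and use a one-dimensional Gaussian tail bound.

On this event, $\lambda\|X_0-X'\|^2\le(s+2)^2$. Since $(s+2)^2/16-(s-2)_+^2/8\le2$ for all $s\ge0$, Jensen's inequality gives

$$
\mathbb Ee^{\|\xi\|^2/16}\le\mathbb Ee^{\lambda\|X_0-X'\|^2/16}\le e^2\sum_{i,j}(\omega_i+\omega_j)=2e^2Q\le e^3Q.
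$$

Averaging over $Y$ completes the proof. ∎
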